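\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\score}{\operatorname{score}}

\title{Multi-level Filtered Bagging:\\ Optimal Black-box Robustness for Stable Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data are often partly corrupted, and the training procedure can often be run but not inspected or modified. The standard defence in this situation is to train on disjoint blocks of data and aggregate the results robustly. When an adversary replaces a fraction $\eta$ of the sample, this adds an error of order $\eta^{1/2}$, or $\eta^{2/3}$ with the best block size. Estimators designed for a particular model lose only about $\eta$. We construct an algorithm, Multi-level Filtered Bagging (MFB), that closes this gap using only evaluations of the learner. Suppose that on $m$ clean points the learner has bias $O(1/m)$ and, with high probability, moves by $O(1/m)$ when one point is resampled. Its behaviour on corrupted inputs may be arbitrary. From $n$ observations, MFB then attains error $\widetilde O(n^{-1/2}+\eta)$ while passing only $\widetilde O(n)$ points to the learner in total. It needs no smoothness and is not given the stability constant. We prove that its error is minimax optimal up to logarithms, also for more slowly decaying biases, and that no aggregation of disjoint blocks of equal size can improve on $\eta^{2/3}$.
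\end{abstract}

\section{Introduction}

Learning from corrupted data is a basic problem in statistics and machine learning, studied under the names of robust estimation \cite{Huber,DKKLMS,LM} and data poisoning \cite{LF,JCG,WLF}. Methods with optimal guarantees usually rely on the structure of the model, for instance on the gradients of individual losses. In this paper we ask how much robustness can be added to a learner that is available only as a black box.

More precisely, let $Z_1,\dots,Z_n$ be independent samples from a distribution $P$ on a measurable space $\mathcal Z$. We wish to estimate an element $\theta$ of a separable Hilbert space $\cH$. It may be a parameter vector, a regression function, or the prediction at one test point. A \emph{learner} is a family of measurable maps $T_m:\mathcal Z^m\to\cH$. An adversary, who knows the sample and the learner but not our random coins, replaces at most $\eta n$ of the points. We observe the resulting sequence $X_1,\dots,X_n$. A \emph{black-box method} may evaluate the learner on tuples of observed points. Its \emph{cost} is the total length of these tuples, so that training once on the whole sample costs $n$.

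\paragraph{Error analysis.}
The classical black-box method splits the sample into disjoint blocks of size $m$, evaluates $T_m$ on each, and takes a median or a trimmed mean \cite{NY,Minsker15,HS,Minsker19}. Suppose that $T_m$ is real-valued, with light-tailed fluctuations of order $m^{-1/2}$ and bias of order $1/m$. The adversary controls a fraction $\eta m$ of the blocks. While this fraction is small, a trimmed mean has error
\begin{equation}\label{eq:partition}
\frac1{\sqrt n}+\eta\sqrt m+\frac1m ,
\end{equation}
up to logarithms. The usual choice $m\approx1/\eta$ gives $\eta^{1/2}$, and the best choice gives $\eta^{2/3}$. In contrast, the optimal error for estimating a light-tailed mean is $n^{-1/2}+\eta$, up to logarithms \cite{LM}.

Equivalently, consider an accuracy that takes $n_0$ clean samples to reach. Partitioning tolerates a corrupted fraction $n_0^{-1}$, or $n_0^{-3/4}$ after tuning, whereas a tailor-made estimator tolerates about $n_0^{-1/2}$. The question is whether this loss is the price of treating the learner as a black box.

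\paragraph{Motivational example.}
Let $T_m(z)=\Phi\big(\frac1m\sum_i\phi(z_i)\big)$, where $\Phi$ is smooth, $\phi$ is bounded on clean data, and neither function is known. The bias forces us to take $m\approx1/\eta$. An outlier with $\phi(z)=\sqrt s$, where $1\ll s\ll m$, moves its block by $\sqrt s/m$. This is far below the natural fluctuation $m^{-1/2}$, and yet such outliers together cause an error $\eta\sqrt s$.

The outlier becomes visible if we compare two blocks that differ in fewer than $s$ positions, one of which holds it. Screening the whole sample in this way takes $n/s$ evaluations, at cost $nm/s$. However, the outliers that are expensive to find are those with a small effect. Their total effect can be measured to accuracy $n^{-1/2}$ by screening only a fraction $s/m$ of the data, and this costs $n$ for every $s$. This is the balance of cost against variance that Multi-level Monte Carlo exploits.

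A general learner poses further difficulties. Outliers may act only in combination, or only in rare blocks, and they may make clean points look influential. The algorithm below handles all of these without any model of how the learner responds to corrupted input.

\section{Main result}\label{sec:main}

Fix powers of two $N\le m$ with $m\le n$. Here $m$ is the block size and $N$ governs the number of evaluations. We write $T=T_m$, $S=1+\log_2m$ and $K=\lfloor n/m\rfloor$. Note that $S\le m$. Throughout, $c$ and $C$ denote positive absolute constants, $\V[Y]=\E\|Y-\E Y\|^2$, and $\widetilde O$ hides logarithmic factors.

An \emph{array} $A$ consists of $m$ disjoint finite sets, called columns. Their elements are called cells, and every cell points to an index in $\{1,\dots,n\}$. The \emph{data array} $D$ has $i$th column $\{(i-1)K+1,\dots,iK\}$. A \emph{block} $B$ of $A$ is a choice of one cell from each column, and $(\varphi,A)$ denotes the average of a function $\varphi$ over all blocks of $A$. With $X_B$ and $Z_B$ the tuples of points indicated by $B$, we put
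\[
f(B):=T(X_B),\qquad g(B):=T(Z_B),\qquad \bar\theta:=(g,D).
\]
Thus $\bar\theta$ is the bagged estimator \cite{Breiman} computed from the \emph{uncorrupted} sample. We can evaluate $f$, and our aim is to recover $\bar\theta$.

A dyadic interval of length $s\in\{1,2,4,\dots,m\}$ is a set of columns of the form $\{(j-1)s+1,\dots,js\}$. A \emph{test} of $A$ is a random triple $\tau=(I,B,B')$ drawn as follows. The dyadic interval $I$ is chosen with probability $|I|/(mS)$, and $B$ is an independent uniform block. The block $B'$ agrees with $B$ outside $I$. In each column of $I$, independently, it takes a uniform cell different from that of $B$. Given a centre $y_0\in\cH$, we define
\begin{equation}\label{eq:score}
\score_\varphi(\tau):=\max\left\{\frac{\|\varphi(B)-\varphi(B')\|}{\sqrt{|I|}},\ \frac{\|\varphi(B)-y_0\|}{\sqrt m},\ \frac{\|\varphi(B')-y_0\|}{\sqrt m}\right\},
\end{equation}
and we let $\Pi_a$ be the projection onto the closed ball with centre $y_0$ and radius $a\sqrt m$.

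\begin{algo}[One run of MFB]\label{alg}
Put $\bar\ell=\log_2N$, $r_\ell=2^{-\ell}N$, $K_\ell=6Sr_\ell$ and $\lambda_{-1}=0$. Draw a uniform block $B_0$ of $D$ and set $y_0=f(B_0)$. Let each column of $A_0$ consist of $K_0$ new cells, pointing to independent uniform elements of the same column of $D$. For $\ell=0,\dots,\bar\ell$, breaking ties by any fixed rule:
\begin{enumerate}[a)]
\item Draw $21SN$ independent tests of $A_\ell$. Flag the $21Sr_\ell$ tests with the highest $\score_f$, and let $\lambda_\ell$ be the lowest flagged score.
\item Delete the $r_\ell$ cells that occur most often in the blocks $B$ of flagged tests. Call the remaining array $A'_\ell$.
\item Draw a uniform block $B$ of $A_\ell$. Form $\widetilde B$ by replacing each of its deleted cells by a uniform cell of the same column of $A'_\ell$. Let $\widehat\Delta_\ell$ be the average of $K_\ell$ independent copies of
\[
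\Pi_{\lambda_\ell}f(\widetilde B)-\Pi_{\lambda_{\ell-1}}f(B).
\]
\item If $\ell<\bar\ell$, form $A_{\ell+1}$ by keeping a uniformly random set of $K_{\ell+1}$ cells in each column of $A'_\ell$, independently across columns.
\end{enumerate}
Return $Y=y_0+\sum_{\ell=0}^{\bar\ell}\widehat\Delta_\ell$.
\end{algo}

The array is halved at every level while the number of tests stays fixed, so later levels examine fewer points more closely. One run makes at most $67S^2N$ evaluations of $T$. Apart from these, it uses $\widetilde O(mN)$ operations on indices and $\widetilde O(N)$ operations in $\cH$.

For a confidence level $\beta\in(0,1/2)$, we perform $\lceil4\ln(4/\beta)\rceil$ independent runs. Around each output we take the smallest ball that contains more than half of the outputs. The MFB estimator $\widehat\theta$ is the output whose ball has the least radius.

To state our assumptions, let $Z$ and $Z'$ be independent with law $P^m$. For $U\subset\{1,\dots,m\}$, let $Z^U$ be $Z$ with its coordinates in $U$ replaced by those of $Z'$.

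\begin{assumption}\label{as:stable}
The map $T$ is \emph{$(\sigma,\delta)$-stable} under $P$, for some $\sigma>0$. That is,
\begin{enumerate}[i)]
\item $\Pp\big(\|T(Z)-T(Z^{\{i\}})\|>\sigma/m\big)\le\delta$ for every $i$;
\item $\V[T(Z)]\le\sigma^2$.
\end{enumerate}
\end{assumption}

The first condition is a high-probability form of algorithmic stability \cite{BE,KN}. The second serves only to exclude huge values on rare events, since the variance is typically of order $\sigma^2/m$. Both concern clean samples alone, and $T$ need not be symmetric or continuous.

\begin{example}\label{ex}
Let $T_m(z)=\Phi(\frac1m\sum_i\phi(z_i))$, where $\Phi$ and its derivative are Lipschitz and $\|\phi(Z_1)\|$ has exponential tails. Then Assumptions \ref{as:stable} hold with $\sigma=O(\ln(2/\delta))$, and Taylor's formula gives a bias $O(1/m)$.

Alternatively, let $T_m$ minimise an empirical risk plus a $\mu$-strongly convex penalty, where the loss at $z$ is convex and $G(z)$-Lipschitz. Replacing $z_i$ by $z_i'$ moves $T_m$ by at most $(G(z_i)+G(z_i'))/(\mu m)$, by the argument of \cite{BE}. If $G(Z_1)$ has exponential tails, we may take $\sigma=O(\ln(2/\delta)/\mu)$, with ii) following from the Efron--Stein inequality.
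\end{example}

\begin{theorem}\label{thm:main}
Let $L=\ln(30m/\beta)$. Suppose that Assumptions \ref{as:stable} hold with $\delta=e^{-7L}$ and that
\begin{equation}\label{eq:eta}
\eta\,m\,S^3\le10^{-8}.
\end{equation}
Then MFB, given only $m$, $N$ and $\beta$, evaluates $T$ at most $CL^3N$ times. Against every adversary, with probability at least $1-\beta$,
\[
\|\widehat\theta-\bar\theta\|\le\frac{CL^2\sigma}{\sqrt{mN}}
\qquad\text{and}\qquad
\|\bar\theta-\E T(Z)\|\le\frac{CL\sigma}{\sqrt n}+\frac\sigma m .
\]
\end{theorem}

The quantity $\sigma/\sqrt{mN}$ is the typical error of averaging $T$ over $N$ random blocks of the uncorrupted sample. Up to logarithms, and down to accuracy $\sigma/m$, corruption therefore does not increase the number of evaluations needed for bagging.

Fix $\rho>0$ and $\alpha\in(0,1]$. We call $(P,\theta,(T_m)_{m\ge1})$ \emph{admissible} if every $T_m$ is $(\sigma,\delta)$-stable under $P$ and $\|\E T_m(Z)-\theta\|\le\rho m^{-\alpha}$.

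\begin{corollary}\label{cor:rate}
Let $1/n\le\eta\le10^{-8}$, $L_n=\ln(30n/\beta)$ and $\delta=e^{-7L_n}$. Let $m$ be the largest power of two satisfying \eqref{eq:eta}, and let $N$ be the largest power of two not exceeding $\min\{m,n/m\}$. Then MFB has cost at most $CL_n^3n$. For every admissible triple and every adversary, with probability at least $1-\beta$,
\[
\|\widehat\theta-\theta\|\le C\Big(L_n^2\frac{\sigma}{\sqrt n}+L_n^5\,\sigma\eta+\rho\,(L_n^3\eta)^\alpha\Big).
\]
\end{corollary}

For $\alpha=1$ this is the rate $\widetilde O(n^{-1/2}+\eta)$. The proof uses admissibility only at the chosen block size. The next theorem shows that all three terms are necessary and that partitioning cannot match them. A \emph{partition estimator} fixes a block size $m$ independently of the learner, chooses disjoint blocks of that size independently of the data, and returns any function of the values of $T_m$ on these blocks.

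\begin{theorem}\label{thm:lower}
Let $\cH=\mathbb R$, $1/n\le\eta\le1$, $0<\delta\le1/e$ and $\rho\le\sigma$.
\begin{enumerate}[i)]
\item For every estimator, even one given a full description of the learner, there are an admissible triple and an adversary for which, with probability at least $3/8$, the error is at least
\[
c\Big(\frac\sigma{\sqrt n}+\sigma\eta+\rho\Big(\frac{\eta}{\ln(1/\delta)}\Big)^{\alpha}\Big).
\]
\item If $\alpha=1$ and $\rho=\sigma$, the same holds for every partition estimator with the bound $c\,\sigma\eta^{2/3}$.
\end{enumerate}
\end{theorem}

Two limitations should be kept in mind. The learner has to be useful on about $1/\eta$ points, which part i) shows to be unavoidable in this class. Moreover, $\sigma$ measures stability in norm, so it may grow with the dimension in a given application. We have not tried to optimise constants or logarithms.

\paragraph{Further extensions.}
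Because Theorem \ref{thm:main} compares $\widehat\theta$ with $\bar\theta$ directly, MFB can also preserve the limiting distribution of the learner, including its variance.

\begin{corollary}\label{cor:clt}
Let $\cH=\mathbb R^d$ and $T_m(Z)=\theta+\frac1m\sum_i\psi(Z_i)+\zeta_m(Z)$, where $\psi(Z_1)$ is centred with covariance $\Sigma$ and $m\E\|\zeta_m\|^2\to0$. Suppose that for some $a\ge0$ and all large $m$, the map $T_m$ is $((\ln m)^a,m^{-15})$-stable and $\|\E\zeta_m\|\le(\ln m)^a/m$. If at most $\sqrt n/(\ln n)^{a+7}$ points are replaced, then MFB with suitable parameters has cost $\widetilde O(n)$, and $\sqrt n(\widehat\theta-\theta)$ converges in law to $\mathcal N(0,\Sigma)$.
\end{corollary}

By comparison, making the last two terms of \eqref{eq:partition} negligible requires $o(n^{1/4})$ outliers.

\paragraph{Literature review.}
Robust aggregation of independent runs goes back to Nemirovski and Yudin \cite{NY} and was developed in \cite{Minsker15,HS}. Our rule for combining runs is the one in \cite{NY,HS}. The closest statistical results are due to Minsker \cite{Minsker19,Minsker18}, who uses normal approximation to justify smaller blocks. For means with three moments this gives the rate $\eta^{2/3}$. De Juan and Mazuelas \cite{dJM} show that median-of-means is suboptimal under contamination for light-tailed distributions.

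Partitioning and bagging are also the standard certified defences against poisoning \cite{LF,JCG}. For classification, Wang, Levine and Feizi \cite{WLF} conjectured that a task requiring $n_0$ clean samples tolerates only a poisoned fraction of order $1/n_0$, which would make partitioning optimal. In estimation, specific procedures such as the median are known to tolerate more. Corollary \ref{cor:rate} shows that one generic procedure does so for all stable learners with small bias. We know of no earlier polynomial-time black-box method that improves on the exponent $2/3$ for this class.

The meta-algorithms of \cite{Sever,PSBR} apply to high-dimensional problems with constant $\eta$, but they require individual gradients. In differential privacy, the wrappers of \cite{LRSS} adapt to the sensitivity of an arbitrary function, using a number of evaluations exponential in the inverse privacy parameter. A polynomial-time method for monotone statistics is given in \cite{BLMS}.

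Our construction uses several known ideas. Repeatedly deleting suspicious points is the filtering principle of \cite{DKKLMS}. Comparing a function at neighbouring inputs is the basis of Lipschitz testing \cite{JR}. Telescoping sums of coupled differences are due to Heinrich \cite{Heinrich} and Giles \cite{Giles}, and levels obtained by halving a subsample appear in \cite{BG,MSS}. In those two papers the more accurate level has the larger subsample, whereas here it has the smaller one. The new ingredients are a bound on the effect of arbitrary interacting outliers in terms of dyadic tests, a filter whose cost is inversely proportional to the failure rate it achieves, and a telescoping sum in which discarding data adds only the variance of that effect.

Section \ref{sec:general} restates the problem for a fixed data set, formulates the key Lemma \ref{lem:crucial}, and deduces Theorem \ref{thm:main} and Corollary \ref{cor:rate}. The lemma is proved in Section \ref{sec:analysis}. The appendices contain concentration bounds and the proofs of Corollary \ref{cor:clt} and Theorem \ref{thm:lower}.

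\section{General setting for MFB}\label{sec:general}

In this section $f$ and $g$ are arbitrary maps from the blocks of $D$ to $\cH$, and all randomness comes from the algorithm. Some cells of $D$ are \emph{bad}. A cell of another array is bad if it points to a bad cell, and a block is \emph{clean} if it has no bad cell.

The \emph{mass} of a set $R$ of cells in an array is the sum, over the columns, of the fraction of the column that lies in $R$. We write $\kappa(A)$ for the mass of the bad cells of $A$. If $R$ has mass $w$ and $B$ is a uniform block, then $J=|B\cap R|$ is a sum of independent Bernoulli variables with total mean $w$. Hence
\begin{equation}\label{eq:J}
\Pp(J\ge j)\le w^j\qquad\text{and}\qquad\E J^2\le w+w^2 .
\end{equation}
Put $\bar\kappa:=10^{-5}S^{-3}$.

\begin{assumption}\label{as:general}
Let $B_0$ be a uniform block of $D$. Independently, let $\tau^\circ=(I,B,B')$ be drawn like a test of $D$, except that the cells of $B'$ in $I$ are uniform and independent of $B$. For some $\lambda>0$:
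\begin{enumerate}[i)]
\item $f=g$ on clean blocks, and $\kappa(D)\le\bar\kappa/100$;
\item with centre $y_0=g(B_0)$, we have $\Pp(\score_g(\tau^\circ)>\lambda)\le\bar\kappa/(100m^2)$;
\item $\E\big(\|g(B)-g(B_0)\|-\lambda\sqrt m\big)_+\le\lambda$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:general}, the output of Algorithm \ref{alg} satisfies
\[
\|Y-(g,D)\|\le210\,S^{3/2}\lambda\sqrt{m/N}
\]
with probability at least $0.9$.
\end{theorem}

We first record the effect of subsampling an array.

\begin{lemma}\label{lem:sub}
Let $\widehat A$ be obtained from $A$ by sampling $k\ge2$ cells uniformly from each column, independently across columns, with or without replacement. For every Hilbert-valued $\varphi$,
\[
\E(\varphi,\widehat A)=(\varphi,A),\qquad \V[(\varphi,\widehat A)]\le(\|\varphi\|^2,A)/k,\qquad\E\kappa(\widehat A)=\kappa(A).
\]
For sampling without replacement, a test of $\widehat A$ has, unconditionally, the law of a test of $A$.
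\end{lemma}

\begin{proof}
Only the variance bound is not immediate from symmetry. We may assume that $(\varphi,A)=0$. The variance equals $\E\langle\varphi(B),\varphi(B')\rangle$, where $B$ and $B'$ are independent uniform blocks of $\widehat A$ given $\widehat A$. Unconditionally, the columns of this pair are independent. In column $i$, the pair is a uniform cell of $A$ repeated twice with some probability $\gamma_i\in[0,1/k]$, and otherwise it consists of two independent uniform cells. Indeed, $\gamma_i=1/k$ with replacement, and $\gamma_i+(1-\gamma_i)/a=1/k$ without replacement from a column of size $a$.

The variance is therefore the quadratic form of $\bigotimes_i(\gamma_i\mathrm{Id}+(1-\gamma_i)\E_i)$ at $\varphi$, where $\E_i$ averages over column $i$. On centred functions, the eigenvalues of this operator are products of one or more $\gamma_i$, so they are at most $1/k$.
\end{proof}

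Let us write
\[
\bar g:=\Pi_\lambda g,\qquad h_\ell:=\Pi_{\lambda_\ell}f-\bar g,\qquad V_\ell:=48\,S^3\lambda^2m\,2^{-\ell},\qquad A'_{-1}:=D .
\]
The function $h_\ell$ is the error that remains at level $\ell$. The core of the argument is that its second moment decreases at the same rate as the size of the array.

\begin{lemma}\label{lem:crucial}
Let Assumptions \ref{as:general} hold, and let $E_{-1}$ be the event that $B_0$ is clean. There are events $E_{-1}\supset E_0\supset\dots\supset E_{\bar\ell}$, with $E_\ell$ determined by the end of step b) of level $\ell$, such that $\Pp(E_{\bar\ell})\ge0.93$. On $E_\ell$, for $\ell\ge0$,
\begin{equation}\label{eq:crucial}
(\|h_\ell\|^2,A'_\ell)\le V_\ell\qquad\text{and}\qquad\E_{B,\widetilde B}\|\bar g(\widetilde B)-\bar g(B)\|^2\le2\lambda^2,
\end{equation}
where the expectation is over one pair drawn in step c).
\end{lemma}

Since $h_{-1}=y_0-\bar g$ has norm at most $\lambda\sqrt m$, the first bound in \eqref{eq:crucial} also holds for $\ell=-1$.

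\begin{proof}[Proof of Theorem \ref{thm:general}]
The block $\widetilde B$ of step c) is uniform in $A'_\ell$. The conditional mean of $\widehat\Delta_\ell$ is thus
\[
\Delta_\ell=(h_\ell,A'_\ell)-(h_{\ell-1},A_\ell)+\Gamma_\ell,\qquad\text{where }\ \Gamma_\ell:=(\bar g,A'_\ell)-(\bar g,A_\ell).
\]
Put $U_\ell:=(h_{\ell-1},A'_{\ell-1})-(h_{\ell-1},A_\ell)$. Summing over $\ell$ and using $(h_{-1},A'_{-1})=y_0-(\bar g,D)$, we obtain
\begin{equation}\label{eq:telescope}
Y-(\bar g,D)=\sum_{\ell=0}^{\bar\ell}\big(U_\ell+\widehat\Delta_\ell-\Delta_\ell\big)+\sum_{\ell=0}^{\bar\ell}\Gamma_\ell+(h_{\bar\ell},A'_{\bar\ell}).
\end{equation}

Let $v:=S^3\lambda^2m/N$. Taken in the order in which the algorithm generates them, the variables $\one_{E_{\ell-1}}U_\ell$ and $\one_{E_\ell}(\widehat\Delta_\ell-\Delta_\ell)$ are martingale differences. For $U_\ell$ this holds because $h_{\ell-1}$ is fixed before $A_\ell$ is sampled. Lemma \ref{lem:sub} gives
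\[
\E\big[\one_{E_{\ell-1}}\|U_\ell\|^2\big]\le V_{\ell-1}/K_\ell=16v/S .
\]
Each term averaged in $\widehat\Delta_\ell$ equals $h_\ell(\widetilde B)-h_{\ell-1}(B)+\bar g(\widetilde B)-\bar g(B)$. Since $E_\ell\subset E_{\ell-1}$, Lemma \ref{lem:sub} also gives $\E[\one_{E_\ell}(\|h_{\ell-1}\|^2,A_\ell)]\le V_{\ell-1}$. Hence
\[
\E\big[\one_{E_\ell}\|\widehat\Delta_\ell-\Delta_\ell\|^2\big]\le3(V_\ell+V_{\ell-1}+2\lambda^2)/K_\ell\le73v/S .
\]
There are at most $S$ levels. The martingale therefore has second moment at most $89v$, and its norm exceeds $100\sqrt v$ with probability at most $0.01$.

On $E_{\bar\ell}$, this martingale is the first sum in \eqref{eq:telescope}. By \eqref{eq:crucial}, the second sum has norm at most $\sqrt2S\lambda\le2\sqrt v$, and the last term has norm at most $\sqrt{V_{\bar\ell}}\le7\sqrt v$. Finally, Assumption \ref{as:general} iii) gives $\E[\one_{E_{-1}}\|(\bar g-g,D)\|]\le\lambda\le\sqrt v$, so the variable inside this expectation exceeds $100\sqrt v$ with probability at most $0.01$. Altogether, $\|Y-(g,D)\|\le209\sqrt v$ with probability at least $0.91$.
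\end{proof}

To return to random samples we need two concentration bounds, proved in Appendix \ref{app:conc}. In both, $T$ is $(\sigma,\delta)$-stable and $\lambda:=(\sigma/m)\sqrt{8\ln(1/\delta)}$.

\begin{lemma}\label{lem:incr}
For every $U\subset\{1,\dots,m\}$,
\[
\Pp\big(\|T(Z)-T(Z^U)\|>\lambda\sqrt{|U|}\big)\le10m^2\delta,\qquad
\E\big(\|T(Z)-T(Z^U)\|-\lambda\sqrt m\big)_+\le7\sigma m\sqrt\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:bag}
With probability at least $1-\beta/4-14m^2\sqrt\delta$,
\[
\|\bar\theta-\E T(Z)\|\le4\lambda\sqrt{m\ln(12/\beta)/K}+\sigma/m .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\delta=(\beta/(30m))^7$ and $\lambda=\sqrt{56L}\,\sigma/m$. Declare the replaced points bad. Since $K\ge n/(2m)$, we have $\kappa(D)\le2\eta m\le\bar\kappa/100$. Thus Assumption \ref{as:general} i) holds.

If two fixed blocks of $D$ differ exactly in the columns $U$, their clean tuples have the law of $(Z,Z^U)$. By Lemma \ref{lem:incr}, the left-hand sides of ii) and iii) have expectations over the sample at most $30m^2\delta$ and $7\sigma m\sqrt\delta$. By Markov's inequality, one of these conditions fails with probability at most
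\[
3\cdot10^8S^3m^4\delta+7m^2\sqrt\delta\le\beta/10 .
\]

Condition on a sample for which both hold, and on the corrupted sample. Let $a$ be the bound in Theorem \ref{thm:general}. By Hoeffding's inequality, more than half of the runs lie within $a$ of $\bar\theta$, except with probability $\exp(-0.32\cdot4\ln(4/\beta))\le\beta/4$. In that case the selected ball has radius at most $2a$ and contains one of these runs. Hence $\|\widehat\theta-\bar\theta\|\le3a$. As $S\le2L$, this gives the first bound, and the number of evaluations is at most $CL^3N$. The second bound follows from Lemma \ref{lem:bag}, since $14m^2\sqrt\delta\le\beta/10$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We have $m\le1/\eta\le n$, so $L\le L_n$ and Theorem \ref{thm:main} applies. Maximality of $m$ gives $1/m\le CL_n^3\eta$. The choice of $N$ gives $mN\le n$ and $(mN)^{-1/2}\le\sqrt2\,(1/m+n^{-1/2})$. It remains to add the bias $\rho m^{-\alpha}$.
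\end{proof}

\section{Analysis of MFB}\label{sec:analysis}

Fix the centre $y_0$. We say that a test \emph{fails for $\varphi$} if $\score_\varphi(\tau)>\lambda$. Let $p(\varphi,A)$ be the probability that a test of $A$ fails for $\varphi$, and let $q_I(\varphi,A)$ be the same probability conditional on the interval $I$. Then
\begin{equation}\label{eq:pq}
\sum_I|I|\,q_I(\varphi,A)=mS\,p(\varphi,A).
\end{equation}
We show first that a small failure probability forces $f$ to be close to $g$, and then that each filtering step reduces this probability.

\subsection{Error bounds via tests}

Let $A$ be an array with at least two cells per column, let $R$ be a set of cells of mass at most $1/4$, and let $s$ be a dyadic length. Every column then has at least two cells outside $R$. We define the \emph{repair at scale $s$} of a uniform block $B$ as follows. On each dyadic interval of length $s$ in which $B$ meets $R$, every cell of $B$ is replaced, independently, by a uniform cell of its column that lies outside $R$ and differs from the present one. The other intervals are left unchanged. For $s=1$ this is the operation in step c).

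\begin{lemma}\label{lem:repair}
Let $\widetilde B$ be the repair of $B$ at scale $s$, and let $J=|B\cap R|$. For every $\varphi$,
\[
\Pp\big(\|\varphi(B)-\varphi(\widetilde B)\|>J\lambda\sqrt s\big)\le2\sum_{|I|=s}q_I(\varphi,A).
\]
\end{lemma}

\begin{proof}
Process the intervals $I_1,\dots,I_{m/s}$ in order, obtaining blocks $B=B^{(0)},\dots,B^{(m/s)}=\widetilde B$. Call step $j$ active if $B$ meets $R$ in $I_j$. At most $J$ steps are active, and the others do not change the block.

Different intervals are independent. Once an interval has been processed, its cells are independent and uniform outside $R$. To see this, condition on the set of its columns in which $B$ meets $R$, and note that replacing a uniform element of a set by a different uniform element preserves uniformity.

We compare the law of $(B^{(j-1)},B^{(j)})$, restricted to the event that step $j$ is active, with the law of a test conditional on $I=I_j$. Consider a column with $a$ cells, of which $b$ lie in $R$. Its contribution to the ratio of probabilities is at most $a/(a-b)$ if it precedes $I_j$, at most $(a-1)/(a-b-1)$ if it lies in $I_j$, and $1$ otherwise. Each of these is at most $(1-2b/a)^{-1}$. The fractions $b/a$ sum to at most $1/4$, so the product of the contributions is at most $2$.

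Therefore the probability that step $j$ is active and changes $\varphi$ by more than $\lambda\sqrt s$ is at most $2q_{I_j}(\varphi,A)$. A union bound and the triangle inequality conclude the proof.
\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that $f=g$ on clean blocks, that $A$ has at least two cells per column, and that $\kappa(A)\le1/4$. Then
\[
(\|\Pi_\lambda f-\Pi_\lambda g\|^2,A)\le8S^2\lambda^2\big(1+mS\,p(f,A)+mS\,p(g,A)\big).
\]
\end{lemma}

\begin{proof}
Let $R$ be the set of bad cells, let $B$ be uniform, and let $J=|B\cap R|$. The squared difference never exceeds $4\lambda^2m$, and $\Pp(J>S)\le1/(4m)$ by \eqref{eq:J}. The event $J>S$ thus contributes at most $\lambda^2$. Put
\[
W:=\frac{\|\Pi_\lambda f(B)-\Pi_\lambda g(B)\|^2}{4S^2\lambda^2}\,\one_{\{J\le S\}}\le m .
\]
Fix a dyadic length $s$ and let $\widetilde B$ be the repair at that scale. It is clean, so $f(\widetilde B)=g(\widetilde B)$. If $W>s$, then $\|f(B)-g(B)\|>2J\lambda\sqrt s$, because projections are non-expansive. In that case $f$ or $g$ changes by more than $J\lambda\sqrt s$ between $B$ and $\widetilde B$. By Lemma \ref{lem:repair},
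\[
\Pp(W>s)\le2\sum_{|I|=s}\big(q_I(f,A)+q_I(g,A)\big).
\]
We have $W\le1+\sum_ss\one_{\{W>s\}}$, with the sum over dyadic lengths. Now \eqref{eq:pq} yields $\E W\le1+2mS(p(f,A)+p(g,A))$, and the claim follows.
\end{proof}

\subsection{One filtering step}

The cells deleted in step b) have mass $w:=r_\ell/K_\ell=1/(6S)$. If a column loses $b$ cells, the probability of any surviving ordered pair of distinct cells grows by the factor
\[
\frac{K_\ell(K_\ell-1)}{(K_\ell-b)(K_\ell-b-1)}\le\Big(1-\frac{3b}{K_\ell}\Big)^{-1},
\]
and that of a single surviving cell grows by no more. Multiplying over the columns, we see that a uniform block and a test of $A'_\ell$ have densities at most $(1-3w)^{-1}\le2$ with respect to those of $A_\ell$. In particular, whichever cells are deleted,
\begin{equation}\label{eq:density}
p(g,A'_\ell)\le\frac{p(g,A_\ell)}{1-3w}\qquad\text{and}\qquad\kappa(A'_\ell)\le\frac{\kappa(A_\ell)}{1-3w}.
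\end{equation}

\begin{lemma}\label{lem:filter}
Suppose that $f=g$ on clean blocks and that
\begin{equation}\label{eq:before}
\kappa(A_\ell)\le\bar\kappa,\qquad p(g,A_\ell)\le\bar\kappa/m^2,\qquad p(f,A_\ell)\le2^{-\ell}/4 .
\end{equation}
Then, with probability at least $1-0.013/S$ over the tests of step a),
\begin{equation}\label{eq:after}
\lambda_\ell\le\lambda,\qquad\big(\one_{\{\|f-y_0\|>\lambda_\ell\sqrt m\}},A'_\ell\big)\le8\cdot2^{-\ell},\qquad p(f,A'_\ell)\le170\,S^2\bar\kappa\,2^{-\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=7S$ and $r=r_\ell$. There are $M=3uN$ tests, of which $k=3ur=2^{-\ell}M$ are flagged. A binomial variable $\xi$ satisfies $\E e^{\xi}\le e^{2\E\xi}$ and $\E e^{-\xi}\le e^{-\E\xi/2}$, so
\begin{equation}\label{eq:chernoff}
\Pp(\xi\ge2\E\xi+u)\le e^{-u}\qquad\text{and}\qquad\Pp(\xi\le\E\xi/2-u)\le e^{-u}.
\end{equation}
We discard the exceptional events as they arise and add up their probabilities at the end.

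\emph{The threshold.} By \eqref{eq:before} and \eqref{eq:chernoff}, at most $k/2+u<k$ tests fail for $f$. Hence every failing test is flagged, and $\lambda_\ell\le\lambda$.

The second claim is trivial if $4\cdot2^{-\ell}\ge1$. Otherwise, let $y$ be the least number such that a test of $A_\ell$ has score above $y$ with probability at most $4\cdot2^{-\ell}$. A test has score at least $y$ with probability at least $4\cdot2^{-\ell}$. By \eqref{eq:chernoff}, at least $2k-u\ge k$ of the drawn tests do, so $\lambda_\ell\ge y$. By \eqref{eq:score}, at most a fraction $4\cdot2^{-\ell}$ of the blocks of $A_\ell$ then satisfy $\|f-y_0\|>\lambda_\ell\sqrt m$. Passing to $A'_\ell$ at most doubles this fraction.

\emph{Surviving cells are rarely flagged.} Let $B_1,\dots,B_M$ be the first blocks of the tests. Fix a set $R$ of $r$ cells, which has mass $w\le1/6$. By \eqref{eq:J},
\[
\E\exp\big((|B_t\cap R|-S)_+\big)\le1+\sum_{j>S}(e/6)^j\le1+2^{-S}\le e^{1/m}.
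\]
Since $M/m\le3u\le k$, Markov's inequality shows that
\begin{equation}\label{eq:uniform}
\sum_{t=1}^M(|B_t\cap R|-S)_+\le2k
\end{equation}
except with probability $e^{-k}=e^{-3ur}$. There are at most $(mK_\ell)^r$ sets $R$, and $mK_\ell\le6m^3\le e^{3u}$. Hence \eqref{eq:uniform} holds for all of them simultaneously, except with probability $mK_\ell e^{-3u}$.

From now on let $R$ be the deleted set. For a cell $\omega$, let $\nu(\omega)$ count the flagged tests whose first block contains $\omega$. By \eqref{eq:uniform}, $\sum_{\omega\in R}\nu(\omega)\le(S+2)k$. As $R$ consists of the $r$ cells with the largest counts,
\[
\nu(\omega)\le(S+2)k/r\le9Su\qquad\text{for every }\omega\notin R .
\]

\emph{Surviving cells are rarely in failing tests.} Let $\pi(\omega)$ be the probability that a test of $A_\ell$ fails for $f$ and has $\omega$ in its first block. All failing tests are flagged, so \eqref{eq:chernoff}, applied to each of the $mK_\ell$ cells, gives $\nu(\omega)\ge M\pi(\omega)/2-u$. Consequently,
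\[
\pi(\omega)\le\frac{18Su+2u}{M}\le\frac{7S}{N}\qquad\text{for every }\omega\notin R .
\]

A test that avoids $R$ and fails for $f$ either fails for $g$ or contains a bad cell outside $R$. There are at most $\bar\kappa K_\ell$ bad cells, and both the law of a test and its score are symmetric in $B$ and $B'$. Using the density bound for $A'_\ell$ and $2^\ell\le m$, we obtain
\[
p(f,A'_\ell)\le2\Big(\frac{\bar\kappa}{m^2}+2\bar\kappa K_\ell\,\frac{7S}N\Big)\le170\,S^2\bar\kappa\,2^{-\ell}.
\]
The discarded events have total probability at most $(2+2mK_\ell)e^{-u}\le14m^3e^{-7S}\le0.013/S$.
\end{proof}

Note that the lemma does not claim that the deleted cells are bad. Deleting clean cells does little harm, because their mass is small and $g$ is stable.

\subsection{Proof of Lemma \ref{lem:crucial}}

Let $E_\ell$ be the event that $B_0$ is clean and that \eqref{eq:before} and \eqref{eq:after} hold at levels $0,\dots,\ell$. The block $B_0$ fails to be clean with probability at most $\kappa(D)\le10^{-7}$.

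By \eqref{eq:density} and Lemma \ref{lem:sub}, the sequence
\[
Q_\ell:=\one_{E_{-1}}(1-3w)^\ell\,\frac{\kappa(A_\ell)+m^2p(g,A_\ell)}{\bar\kappa}
\]
is a non-negative supermartingale. Distinct cells of $A_0$ point to independent cells of $D$, so a test of $A_0$ has, unconditionally, the law of $\tau^\circ$. On $E_{-1}$ we have $y_0=g(B_0)$. Assumptions \ref{as:general} therefore give $\E Q_0\le0.02$. Since $(1-3w)^\ell\ge1/2$ for $\ell\le S$, a violation on $E_{-1}$ of either of the first two conditions in \eqref{eq:before} forces $Q_\ell>1/2$. By the maximal inequality for non-negative supermartingales, the probability that this happens at some level is at most $0.04$.

At level $0$, the third condition in \eqref{eq:before} follows from the first two, because $p(f,A_0)\le p(g,A_0)+2\kappa(A_0)$. On $E_\ell$, Lemma \ref{lem:sub} and Markov's inequality show that it fails at level $\ell+1$ with conditional probability at most
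\[
8\cdot2^\ell\,p(f,A'_\ell)\le1360\,S^2\bar\kappa\le0.014/S .
\]
Given \eqref{eq:before}, Lemma \ref{lem:filter} shows that \eqref{eq:after} fails with conditional probability at most $0.013/S$. Summing over at most $S$ levels,
\[
\Pp(E_{\bar\ell})\ge1-10^{-7}-0.04-0.014-0.013\ge0.93 .
\]

We now verify \eqref{eq:crucial} on $E_\ell$. By \eqref{eq:density}, \eqref{eq:before} and \eqref{eq:after}, we have $\kappa(A'_\ell)\le1/4$ and $p(f,A'_\ell)+p(g,A'_\ell)\le2^{-\ell}$. Lemma \ref{lem:sound} gives
\[
(\|\Pi_\lambda f-\bar g\|^2,A'_\ell)\le16\,S^3\lambda^2m\,2^{-\ell}.
\]
By \eqref{eq:after}, the functions $\Pi_{\lambda_\ell}f$ and $\Pi_\lambda f$ differ on at most a fraction $8\cdot2^{-\ell}$ of the blocks of $A'_\ell$, and there by at most $\lambda\sqrt m$. Hence $(\|h_\ell\|^2,A'_\ell)\le2(16+8)S^3\lambda^2m2^{-\ell}=V_\ell$.

Finally, apply Lemma \ref{lem:repair} to $g$ and $A_\ell$, with $s=1$ and $R$ the deleted set. By \eqref{eq:pq}, the exceptional event has probability at most $2mS\,p(g,A_\ell)$. Together with \eqref{eq:J}, this gives
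\[
\E_{B,\widetilde B}\|\bar g(\widetilde B)-\bar g(B)\|^2\le\lambda^2(w+w^2)+4\lambda^2m\cdot2mS\,\frac{\bar\kappa}{m^2}\le2\lambda^2 ,
\]
which completes the proof.\qed

\section{Appendix: Concentration bounds for stable learners}\label{app:conc}

We use the following inequality of Pinelis \cite[Theorem 3.5]{Pinelis}. If $d_1,\dots,d_k$ are martingale differences in a separable Hilbert space and $\|d_j\|\le a$ almost surely, then
\begin{equation}\label{eq:pinelis}
\Pp\Big(\Big\|\sum_jd_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2ka^2}\Big).
\end{equation}
Lemma \ref{lem:incr} is a variant of Kutin's extension of McDiarmid's inequality \cite{Kutin}.

\begin{proof}[Proof of Lemma \ref{lem:incr}]
Replacing coordinates one at a time gives $\Pp(\|T(Z)-T(Z')\|>\sigma)\le m\delta$. Hence some fixed ball of radius $\sigma$ contains $T(Z)$ with probability at least $1-m\delta$. Let $\widetilde T$ be the projection of $T$ onto this ball. It still satisfies Assumption \ref{as:stable} i).

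We may assume that $U$ is non-empty. Let $\varepsilon=(\varepsilon_j)_{j\in U}$ be independent uniform signs. Let $Z(\varepsilon)$ be $Z$ with $Z_j$ replaced by $Z_j'$ whenever $\varepsilon_j=-1$. Then $(Z(\varepsilon),Z(-\varepsilon))$ has the law of $(Z,Z^U)$. Put $F(\varepsilon)=\widetilde T(Z(\varepsilon))$. Revealing the signs in order, conditionally on $(Z,Z')$, we have
\[
F(\varepsilon)-\E[F(\varepsilon)\mid Z,Z']=\sum_{j\in U}\varepsilon_jv_j .
\]
Here $v_j$ is half the conditional expectation, given $Z$, $Z'$ and the earlier signs, of the difference between the values of $F$ at $\varepsilon_j=1$ and at $\varepsilon_j=-1$.

Let $\chi_j$ be the conditional probability that this difference has norm above $\sigma/m$. Then $\E\chi_j\le\delta$ and $\|v_j\|\le\sigma/(2m)+\sigma\chi_j$. By Markov's inequality, $\|v_j\|\le\sigma/m$ for all $j$, except with probability $2m^2\delta$. The $v_j$ are predictable, so \eqref{eq:pinelis} applies to $\varepsilon_jv_j\one_{\{\|v_j\|\le\sigma/m\}}$. Thus $F(\varepsilon)$ is within $\lambda\sqrt{|U|}/2$ of its conditional mean, except with probability $2\delta+2m^2\delta$. The same holds for $F(-\varepsilon)$, which has the same conditional mean.

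Returning from $\widetilde T$ to $T$ adds $2m\delta$ to the exceptional probability, and $4\delta+4m^2\delta+2m\delta\le10m^2\delta$. This proves the first bound. The second follows from the Cauchy--Schwarz inequality and $\E\|T(Z)-T(Z^U)\|^2\le4\sigma^2$.
\end{proof}

The remaining proofs use Hoeffding's representation of a $U$-statistic \cite{Hoeffding}. Ordering each column of $D$ splits the array into $K$ disjoint blocks. The average over all blocks is the mean, over all such orderings, of the average over these $K$ blocks. For each ordering, the latter is an average of $K$ independent and identically distributed terms.

\begin{proof}[Proof of Lemma \ref{lem:bag}]
By Lemma \ref{lem:incr} with $U=\{1,\dots,m\}$, there is a fixed ball of radius $\lambda\sqrt m$ such that the projection $T^\circ$ of $T$ onto it satisfies $\E\|T(Z)-T^\circ(Z)\|\le7\sigma m\sqrt\delta$. By Markov's inequality, the average of $T-T^\circ$ over all blocks is within $\sigma/m$ of its mean, except with probability $14m^2\sqrt\delta$.

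Let $W$ be the centred average of $K$ independent copies of $T^\circ(Z)$. By \eqref{eq:pinelis}, $\Pp(\|W\|\ge x)\le2\exp(-Kx^2/(8\lambda^2m))$. Integration gives $\E\exp(K\|W\|^2/(16\lambda^2m))\le3$. By Jensen's inequality and the representation above, the same bound holds for the centred average of $T^\circ$ over all blocks. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Let $m=N$ be a power of two within a factor of two of $\sqrt n(\ln n)^{a+3}$, and let $\beta=1/m$. For large $n$ we have $m^{-15}\le e^{-7L}$ and $\eta mS^3=O(1/\ln n)$, so Theorem \ref{thm:main} applies. The cost is $\widetilde O(m^2)=\widetilde O(n)$, and $\sqrt n\|\widehat\theta-\bar\theta\|=O(1/\ln n)$ with probability tending to one.

Moreover, $\bar\theta-\theta=\frac1{Km}\sum_{i\le Km}\psi(Z_i)+\bar\zeta$, where $\bar\zeta$ is the average of $\zeta_m$ over all blocks. We have $\|\E\bar\zeta\|=o(n^{-1/2})$, and Hoeffding's representation gives $\V[\bar\zeta]\le\E\|\zeta_m\|^2/K=o(1/n)$. Since $Km/n\to1$, the central limit theorem yields the claim.
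\end{proof}

\section{Appendix: Proofs of the lower bounds}\label{app:lower}

We use the two-point method for contamination models, as in \cite{CGR}. Suppose that in two scenarios with targets $\theta_0$ and $\theta_1$, the laws of what the estimator observes are within total variation $1/4$. Then in one of the scenarios its error is at least $|\theta_0-\theta_1|/2$ with probability at least $3/8$.

For $\gamma\in[0,1/2]$, let $P_\gamma$ be the law on $\{0,\sigma\}$ with mean $\sigma(1/2+\gamma)$. Its relative entropy with respect to $P_0$ is at most $4\gamma^2$, so Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_0^k,P_\gamma^k)\le\gamma\sqrt{2k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower} i)]
It suffices to obtain each of the three terms separately. Suppose that two distributions are within total variation $\eta/4$. Their samples can be coupled so that they differ in more than $\eta n$ places with probability at most $1/4$. An adversary who turns one sample into the other whenever the budget permits brings the observed laws within total variation $1/4$.

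Let $T_m$ be the sample mean. It is unbiased and $(\sigma,0)$-stable under every $P_\gamma$. Comparing $P_0$ with $P_{\eta/4}$ gives the term $\sigma\eta$. Comparing $P_0$ with $P_{1/(6\sqrt n)}$, without corruption, gives the term $\sigma/\sqrt n$ by \eqref{eq:tv}.

For the last term, put $\gamma=\eta/4$, $m_*=1+\lceil\ln(1/\delta)/\gamma\rceil$ and $b=\rho m_*^{-\alpha}$. On $\mathcal Z=\{0,1\}$ define
\[
T_m(z)=b\,\one_{\{m\ge m_*\}}\max_iz_i .
\]
This learner is admissible for the point mass at $0$, with $\theta=0$. We check that it is also admissible for the Bernoulli law with mean $\gamma$, with $\theta=b$. Its variance is at most $b^2\le\sigma^2$. For $m<m_*$ it is constant, with bias $b\le\rho m^{-\alpha}$. For $m\ge m_*$, resampling one point changes it with probability at most $(1-\gamma)^{m-1}\le\delta$, and its bias is
\[
b(1-\gamma)^m\le\frac b{\gamma m}\le b\,\frac{m_*}m\le\rho m^{-\alpha}.
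\]
The two distributions are within total variation $\eta/4$, and $m_*\le12\ln(1/\delta)/\eta$. This gives the third term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} ii)]
Let $m$ be the block size of the estimator. First take $\theta=\pm\sigma/m$, with $T_k\equiv0$ for $k\le m$ and $T_k\equiv\theta$ for $k>m$. Both choices are admissible, and the estimator sees the same values in both. For one of them its error is at least $\sigma/m$ with probability at least $1/2$.

Next let $\mathcal Z$ be the disjoint union of $\{0,\sigma\}$ and a copy of $\mathbb R$, whose elements we call special. Let $T_k$ return the value of its first special argument if there is one, and the sample mean otherwise. Put $\gamma=\min\{1/2,\eta\sqrt m/12\}$, and let $\mu_0$ and $\mu_1$ be the laws of $T_m$ under $P_0$ and $P_\gamma$.

Suppose that in scenario $j\in\{0,1\}$ each point is replaced independently, with probability $\eta/8$, by a special point with law $\nu_j$. The values on disjoint blocks are then independent with law $(1-t)\mu_j+t\nu_j$, where $t=1-(1-\eta/8)^m$. By \eqref{eq:tv},
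\[
d:=\mathrm{TV}(\mu_0,\mu_1)\le\frac{\eta m}8\le\frac t{1-t}.
\]
We may therefore define probability measures $\nu_j$ by
\[
t\nu_j=(1-t)(\mu_{1-j}-\mu_j)_++\big(t-(1-t)d\big)\mu_0 .
\]
With this choice the two mixtures coincide.

The adversary performs these replacements unless they exceed the budget, which happens with probability at most $1/8$ in each scenario. The observed laws are thus within total variation $1/4$. In one scenario the error is at least $\sigma\gamma/2$ with probability at least $3/8$. The proof is complete, since $\max\{1/m,\gamma/2\}\ge(\eta/24)^{2/3}$ for every $m$.
\end{proof}

\end{document}
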